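# A Cube-Root Regime for the Constraint Gap: Decentralized Optimization over Convex Sets of Bounded Description Length

Claude

*Autonomous unpublished manuscript*

**Abstract** Agents on a network of diameter $\Delta$ minimize an average of smooth, $\mu$-strongly convex functions with condition number $\kappa$ over the intersection of their private closed convex sets in $\mathbb R^d$. The sets have constraint gap $\sigma$, an edge carries $B\ge d$ bits per round, and each set can be specified in $pB$ bits. We show that, up to polylogarithmic factors, the worst-case number of rounds needed to come within $\varepsilon$ of the solution is
$$\Delta\sqrt\kappa+\min\Big\{\frac{\Delta h}{\sqrt\sigma},\ \Big(\frac{p\Delta^2h^2}{\sigma}\Big)^{1/3},\ \frac p\sigma\Big\}.$$
If $g\mu\varepsilon$ bounds the gradient at the solution, then $h=g$ for general sets and $h=\min\{g,\sqrt\kappa\}$ for affine sets. The upper bound holds on every graph. It is randomized, does not count local computation, and in the last two regimes makes a sample of agents disclose their sets. The lower bound applies to arbitrary randomized protocols, with no oracle or linear-span restriction. It is proved on a tree, for a specially constructed family of sets, when $\sigma\le1/64$, the accuracy is nontrivial, there are enough agents, and $B$ is below $d^2$ by a polynomial in the other parameters. For one linear equation per agent, short enough to fit in a message, the upper bound lowers the known $\sqrt{\kappa\chi/\sigma}$ rounds to $\sqrt{\kappa\chi}+(\kappa\chi/\sigma)^{1/3}$ up to logarithms, where $\chi$ is the gossip condition number.

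**Keywords** Decentralized optimization · Linear regularity · Communication complexity · Constraint sampling · Randomness extraction

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q11 · 68W15

## 1 Introduction

Consider $n$ agents at the vertices of a connected undirected graph of diameter at most $\Delta$. Agent $i$ alone knows a smooth, strongly convex function $f_i$ and a closed convex set $X_i\subseteq\mathbb R^d$. By exchanging messages along edges, the agents are to approximate the solution $x^\star$ of
$$\min_{x}\ f(x):=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{subject to}\qquad x\in X:=\bigcap_{i=1}^nX_i.\tag{P}$$
Jha [8] proposed to measure the difficulty of the constraints by their *constraint gap*, the best constant $\sigma$ in
$$\frac1n\sum_{i=1}^n\operatorname{dist}^2(x,X_i)\ \ge\ \sigma\operatorname{dist}^2(x,X)\qquad(x\in\mathbb R^d).\tag{1.1}$$
We ask how many communication rounds a given constraint gap costs.

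### 1.1 The obstruction

For affine sets, [8] solves (P) in $O(\sqrt{\kappa\chi/\sigma}\log\frac1\varepsilon)$ rounds. Yarmoshik et al. [24] obtain a bound of the same shape with a matrix condition number, and prove it optimal in a class of first-order methods. These results suggest that constraints multiply the unconstrained complexity [18] by $\sigma^{-1/2}$.

Two things stand in the way of that conclusion. The upper bounds cover only affine sets. Moreover, the lower bounds restrict how agents may form their messages. An agent holding one linear equation can transmit all of it in a single message, and a lower bound for linear combinations of oracle answers says nothing about such a step. To decide whether $\sigma^{-1/2}$ is forced by the problem, one must allow arbitrary messages and limit only their length.

### 1.2 The description length

Once messages are arbitrary, another parameter appears: the number $p$ of messages needed to specify one local set. It is $1$ for a hyperplane or a ball whose data fill one message, and $\infty$ for an unrestricted convex set. Define
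$$\mathcal T(h):=\min\Big\{\frac{\Delta h}{\sqrt\sigma},\ \Big(\frac{p\Delta^2h^2}{\sigma}\Big)^{1/3},\ \frac p\sigma\Big\}.\tag{1.2}$$
Let $\Gamma\ge\|\nabla f(x^\star)\|$ and $g:=\Gamma/(\mu\varepsilon)$. We show that the constraints *add* $\mathcal T(h)$ rounds to the unconstrained cost $\Delta\sqrt\kappa$, in the worst case and up to logarithms. Here $h=g$ for general sets and $h=\min\{g,\sqrt\kappa\}$ for affine sets.

The square root is the smallest term of (1.2) only if $p\ge\Delta h/\sqrt\sigma$, that is, only if sending one set takes as long as that whole term. The last term is smallest if $p\le\Delta h\sigma$. The cube root governs the range in between.

### 1.3 Contributions

Throughout, local computation is free, the graph is known, and an edge carries $B\ge d$ bits per round.

1. **Upper bound** (Section 3). On every graph, and for arbitrary closed convex sets satisfying (1.1), a randomized protocol uses $\Delta\sqrt\kappa+\mathcal T(h)$ rounds up to polylogarithmic factors (Theorem 3.4). In the last two regimes, a random sample of agents send their sets to one agent.
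2. **Chains of rotations with short descriptions** (Section 4). We construct a product of orthogonal maps whose blocks each depend on one short key. Two parties cannot shortcut this product unless they exchange a constant fraction of all the key bits (Theorem 4.4). The fraction does not shrink with the length of the product, which is what makes the exponent $\frac13$ tight.
3. **Matching lower bound** (Section 5). Suppose $\sigma\le1/64$, $g\ge10$, the solution may lie $8\varepsilon$ from the origin, $n\ge2\Delta+1/\sigma$, and $B\le d^2/\mathrm{poly}(\Delta\kappa g/\sigma)$. On a tree of diameter $\Delta\ge3$, and for a suitable family of sets, every randomized protocol needs $\Delta\sqrt\kappa+\mathcal T(h)$ rounds up to one logarithm (Theorem 5.1). This covers all three regimes, for polyhedra and for affine sets.

These results bear on two questions left open in [8]. For affine sets, the product $\sqrt{\kappa\chi/\sigma}$ is necessary up to a logarithm when descriptions are long (Corollary 5.2), and can be beaten when they are short (Corollary 3.5). For polyhedra, the constraint gap gives polylogarithmic dependence on $1/\varepsilon$ after about $p/\sigma$ rounds. In the worst case it gives only polynomial accuracy before that.

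### 1.4 What is new and what is borrowed

Table 1 gives the comparison. Our claim is the law (1.2) with its matching lower bound.

| | local sets | rounds, up to logarithms | scope of lower bound |
|---|---|---|---|
| Scaman et al. [18] | none | $\sqrt{\kappa\chi}$, or $\Delta\sqrt\kappa$ with routing | span methods |
| Yarmoshik et al. [24] | affine, as matrices | $\sqrt{\kappa\hat\kappa_{C^\top}\chi}$ | first-order methods |
| Jha [8] | affine | $\sqrt{\kappa\chi/\sigma}$ | product left open |
| this paper | affine | $\Delta\sqrt\kappa+\mathcal T(\min\{g,\sqrt\kappa\})$ | all $B$-bit protocols |
| this paper | closed convex | $\Delta\sqrt\kappa+\mathcal T(g)$ | all $B$-bit protocols |

**Table 1** Earlier bounds and ours. Our lower bounds need the hypotheses of Theorem 5.1.

The upper bound is assembled from known tools. Penalization under linear regularity appears in [11], and sampled variance reduction for distributed problems in [12]. Jin et al. [9] showed that one sample can be reused across the outer iterations of a variance-reduced method. We prove the version we need by the randomized rounding of Saks and Zhou [17]. Lemma 3.3 belongs to the tradition of sampling and exchanging constraints [2, 3, 15], and we make no priority claim for it. A cube root from a similar balance is known for conjugate gradients under a trace bound [20].

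The geometry of our hard instances follows the usual chain constructions [1, 18, 23]. The term $\Delta\sqrt\kappa$ is familiar, and we treat it only because our model admits more protocols. Total bit counts for linear systems and linear programs are studied in [22].

The round argument adapts pointer chasing [14], in the alternating-extraction form of Dziembowski and Pietrzak [5]. Affine constraints can implement only linear maps, so a classical extractor cannot be used. Proposition 4.3 supplies an orthogonal analogue of a locally computable extractor [21]. Its proof draws on randomizing families of unitaries [7] and on the fixed-plus-dense decomposition of [6]. The reduction from a long path to two parties is standard [4].

### 1.5 Notation

Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $\varphi_i:=\frac12\operatorname{dist}^2(\cdot,X_i)$ and $\varphi:=\frac1n\sum_i\varphi_i$. Each $\varphi_i$ is convex and $1$-smooth, with gradient $x-P_{X_i}x$.

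## 2 Setting

**Assumption 2.1 (Objective)** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa:=L/\mu$. The solution satisfies $\|x^\star\|\le R$ and $\|\nabla f(x^\star)\|\le\Gamma$, where $R\ge\varepsilon$ and $g:=\Gamma/(\mu\varepsilon)\ge1$.

**Assumption 2.2 (Constraints)** The set $X$ is nonempty and (1.1) holds with $\sigma\in(0,1]$. Every $X_i$ belongs to a public family $\mathfrak F$ of closed convex sets with $|\mathfrak F|\le2^{pB}$, where $p\in[1,\infty]$.

**Assumption 2.3 (Network)** In each round, every edge carries a string of $B\ge d$ bits in each direction. The agents know the graph, $\mathfrak F$ and the parameters above. They share random bits and have unlimited local computation.

No description length is imposed on the $f_i$. A protocol *succeeds* if every agent outputs a point within $\varepsilon$ of $x^\star$. For a failure probability $\delta\in(0,\frac13]$, put
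$$\Lambda:=\log\frac{ndR\kappa g}{\sigma\varepsilon\delta}.$$
In all proofs we rescale so that $\mu=\varepsilon=1$. Then $L=\kappa$ and $\Gamma=g$.

## 3 The protocol and its complexity

One agent, the *root*, runs the iteration. The others answer its queries along a breadth-first tree. Lemma 3.1 and Proposition 3.2 are stated in the rescaled units.

### 3.1 Primitives

**Lemma 3.1 (Network operations)**

(a) *The root can collect the sets of any $k$ publicly chosen agents in $O(\Delta+kp)$ rounds.*

(b) *Let $M\ge1\ge\zeta>0$ be public. For any $x$ with $\|x\|\le M$, the root can obtain $\nabla f(x)$ and $\nabla\varphi(x)$ to within $\zeta$ in $O(\Delta(\Lambda+\log(M/\zeta)))$ rounds. The answers are deterministic functions of $x$.*

*Proof* (a) Pipeline the $k\lceil p\rceil$ packets towards the root.

(b) The root broadcasts a grid point within $\zeta/(2\kappa)$ of $x$. Each agent evaluates its two gradients there and rounds them to $\frac{\zeta}{2\sqrt d}\mathbb Z^d$. Both true averages have norm at most $g+\kappa(M+R+1)$. The integer vectors can therefore be added up the tree modulo a public integer of $O(\Lambda+\log(M/\zeta))$ bits, and their sums recovered exactly. □

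We use two published estimates.

*Inexact acceleration* [19, Prop. 4]. Let $\Phi=\Phi_1+\Phi_2$, where $\Phi_1$ is $1$-strongly convex and $\lambda$-smooth with $\lambda>1$, and $\Phi_2$ is closed, proper and convex. Run the accelerated proximal gradient method with step $1/\lambda$ and momentum $\frac{\sqrt\lambda-1}{\sqrt\lambda+1}$. Suppose the gradient errors have norm at most $e_1$, and the proximal problems are solved to within $e_2$ in value. Then
$$\sqrt{\Phi(x_t)-\min\Phi}\le(1-\lambda^{-1/2})^{t/2}\sqrt{2(\Phi(x_0)-\min\Phi)}+3t\big(e_1+\sqrt{\lambda e_2}\big).\tag{3.1}$$

*Variance reduction* [10, Thm. 1]. Let $\Psi=\frac1n\sum_i\psi_i$ be $\lambda$-strongly convex, with each $\psi_i$ convex and $L'$-smooth. An *epoch* from $z$ starts at $x=z$ and makes $\lceil800L'/\lambda\rceil$ steps
$$x\leftarrow x-\tfrac1{40L'}\big(\nabla\psi_i(x)-\nabla\psi_i(z)+\nabla\Psi(z)\big)$$
with independent uniform indices $i$. Let $z^+$ be the average of the points from which the steps were taken. Then
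$$\mathbb E\,\Psi(z^+)-\min\Psi\le\tfrac18\big(\Psi(z)-\min\Psi\big).\tag{3.2}$$

### 3.2 One sample for all iterations

**Proposition 3.2 (Penalized problems)** *Let $\rho>0$, $k\ge1$ and $\zeta\in(0,1]$. Suppose the root knows a vector $s$ with a public bound $\|s\|\le S$, and put $\Lambda_1:=\Lambda+\log(2+\rho+S+1/\zeta)$. With probability at least $1-\delta$, the root can find the minimizer of*
$$\Phi:=f+\langle s,\cdot\rangle+\rho\varphi$$
*to within $\zeta$ in $\Lambda_1^{O(1)}\big(kp+\Delta\sqrt{\kappa+\rho/k}\big)$ rounds. Without collecting any set, it can do so in $\Lambda_1^{O(1)}\Delta\sqrt{\kappa+\rho}$ rounds.*

*Proof* Since $\|\nabla\Phi(x^\star)\|\le g+S$, the minimizer has norm at most $R+g+S$. Hence $\Phi(0)-\min\Phi\le e^{O(\Lambda_1)}$. The last claim follows from Lemma 3.1(b) and (3.1), with $\Phi_2=0$ and $\lambda=2\kappa+\rho$.

For the first claim put $\lambda:=2\kappa+\rho/k$ and $\Phi_2:=\rho\varphi$. The proximal problem with centre $y$ is to minimize
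$$\Psi_y(x):=\rho\varphi(x)+\tfrac\lambda2\|x-y\|^2.$$
Denote its solution by $\pi(y)$.

*The ideal run.* Draw independent uniform shifts $\xi_t\in[0,1]$. Define $[x]_t:=\omega\lfloor x/\omega+\xi_t\mathbf 1\rfloor$, rounding each coordinate. Start the accelerated method at $0$, take its gradients from Lemma 3.1(b), and answer its $t$-th proximal problem, with centre $y_t$, by $[\pi(y_t)]_t$. Then $e_2\le(\rho+\lambda)d\omega^2/2$.

By (3.1), we can choose $t_{\max}=O(\sqrt\lambda\Lambda_1)$ and $e_1,\omega=e^{-O(\Lambda_1)}$ so that the last iterate is within $\zeta$ of the minimizer. The same estimate shows inductively that all iterates and centres have norm $e^{O(\Lambda_1)}$, as Lemma 3.1(b) requires. In this run, $y_t$ depends only on $\xi_1,\dots,\xi_{t-1}$.

*One proximal problem.* Fix such a centre $y$. Run epochs from $z=y$ with $\psi_i=\rho\varphi_i+\frac\lambda2\|\cdot-y\|^2$ and $L'=\rho+\lambda$. An epoch uses $O(k)$ indices. Once the root holds the corresponding sets, the only communication needed is one evaluation of $\nabla\varphi(z)$.

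Suppose this evaluation causes an error $e$ in $\nabla\Psi_y(z)$. The epoch is then an exact epoch for $\Psi_y+\langle e,\cdot\rangle$. Let $V$ and $V_e$ be the optimality gaps of the original and the tilted function. Strong convexity gives $|\sqrt V-\sqrt{V_e}|\le\|e\|/\sqrt{2\lambda}$, so (3.2) yields
$$\mathbb E\,V(z^+)\le\tfrac12V(z)+2\|e\|^2/\lambda.$$
Initially $V(y)\le\rho\varphi(y)\le\frac\rho2\|y-x^\star\|^2$. Thus $O(\Lambda_1)$ epochs with $\|e\|\le e^{-C\Lambda_1}$ produce a point $\hat\pi(y,\mathbf i)$ satisfying
$$\mathbb E\,\|\hat\pi(y,\mathbf i)-\pi(y)\|\le\frac{\delta\omega}{t_{\max}\sqrt d}.\tag{3.3}$$
Here $\mathbf i$ is the list of $O(k\Lambda_1)$ indices used.

A gradient step on $\psi_i$ is nonexpansive, so $\|z^+-z\|\le C(\|\nabla\Psi_y(z)\|+\|e\|)/\lambda$. All queried points therefore have norm $e^{O(\Lambda_1^2)}$, and each query costs $O(\Delta\Lambda_1^2)$ rounds.

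*The actual run.* Draw $\mathbf i$ once, independently of the shifts, and collect its sets. Answer the $t$-th proximal problem by $[\hat\pi(y_t,\mathbf i)]_t$, using the same list each time.

For the *ideal* centres, $y_t$, $\mathbf i$ and $\xi_t$ are independent. Two fixed points $x,x'$ are rounded differently with probability at most $\sqrt d\|x-x'\|/\omega$. By (3.3) and a union bound, with probability at least $1-\delta$,
$$[\hat\pi(y_t,\mathbf i)]_t=[\pi(y_t)]_t\qquad\text{for all }t\le t_{\max}.$$
On this event the actual run equals the ideal run, by induction on $t$. Its cost is $O(\Delta+kp\Lambda_1+\Delta\sqrt\lambda\,\Lambda_1^4)$. □

### 3.3 A sample that determines the solution

**Lemma 3.3** *Let $i_1,\dots,i_k$ be independent uniform indices and $Y:=\bigcap_tX_{i_t}$. With probability at least $1-3d(1-\sigma)^k$, the point $x^\star$ minimizes $f$ over $Y$.*

*Proof* Translate so that $0$ lies in the relative interior of $X$, and let $V:=\operatorname{span}X$.

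*The affine hull.* Let $T_i$ be the tangent cone of $X_i$ at $0$; it contains $V$. Applying (1.1) to $tv$ and letting $t\downarrow0$ gives
$$\frac1n\sum_i\operatorname{dist}^2(v,T_i)\ge\sigma\|v\|^2\qquad(v\in V^\perp).$$
Projection onto $T_i$ preserves $V^\perp$ and lowers $\|v\|^2$ by $\operatorname{dist}^2(v,T_i)$. Hence $\tilde v:=P_{T_{i_k}}\cdots P_{T_{i_1}}v$ satisfies $\mathbb E\|\tilde v\|^2\le(1-\sigma)^k\|v\|^2$.

If $Y\not\subseteq V$, some unit vector $w\in V^\perp$ lies in all the sampled cones. Projecting onto a cone that contains $w$ cannot decrease the inner product with $w$, so $\|\tilde v\|\ge\langle v,w\rangle$. Summing over an orthonormal basis of $V^\perp$ and its negatives gives $\sum_v\|\tilde v\|^2\ge1$. By Markov's inequality, $\Pr(Y\not\subseteq V)\le2d(1-\sigma)^k$.

*Tangent half-spaces.* Within $V$, the set $X$ is the intersection of its tangent half-spaces [16, Thm. 18.8]. These are the half-spaces that are the unique supporting half-space at some boundary point. Fix one, with point $y$ and outer unit normal $\nu\in V$.

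For $t>0$ we have $\operatorname{dist}(y+t\nu,X_i)\le t=\operatorname{dist}(y+t\nu,X)$. By (1.1), at least $\sigma n$ sets miss $y+t\nu$. This collection of sets decreases as $t\downarrow0$, so at least $\sigma n$ sets miss the whole open ray. For each of them, $X_i\cap V$ has a supporting half-space at $y$, which also supports $X$. By uniqueness, $X_i\cap V$ lies in the chosen half-space.

*Conclusion.* Let $\tau>0$. The compact convex set $\{x\in V:f(x)\le f(x^\star)-\tau\}$ misses $X$. By Helly's theorem, it misses the intersection of at most $d$ tangent half-spaces. Each of these fails to contain $Y\cap V$ with probability at most $(1-\sigma)^k$. So $\min_Yf>f(x^\star)-\tau$ with the stated probability. Let $\tau\downarrow0$. □

### 3.4 The main estimate

**Theorem 3.4 (Upper bound)** *Let Assumptions 2.1–2.3 hold. On every graph of diameter at most $\Delta$, and for every family $\mathfrak F$, some protocol succeeds with probability at least $1-\delta$ in*
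$$\Lambda^{O(1)}\big(\Delta\sqrt\kappa+\mathcal T(h)\big)$$
*rounds, with $h=g$. If the sets in $\mathfrak F$ are affine, one may take $h=\min\{g,\sqrt\kappa\}$.*

*Proof* It suffices for the root to come within $3/4$ of $x^\star$ and broadcast a rounded copy of its point.

*The term $p/\sigma$.* Collect $\lceil\sigma^{-1}\log(3d/\delta)\rceil$ random sets, and let $Y$ be their intersection. Apply (3.1) with $\Phi_1=f$, $\Phi_2$ the indicator of $Y$, $\lambda=2\kappa$ and $x_0=P_Y0$. The root projects onto $Y$ by itself. On the event of Lemma 3.3, the minimizer is $x^\star$ and the initial gap is at most $gR+\kappa R^2/2$. Hence $O(\sqrt\kappa\Lambda)$ gradient queries suffice.

*Reduction for general sets.* Take $\rho=4g^2/\sigma$. Optimality of $x^\star$ gives $\langle\nabla f(x^\star),x-x^\star\rangle\ge-gt$, where $t:=\operatorname{dist}(x,X)$. Therefore
$$f(x)+\rho\varphi(x)-f(x^\star)\ge\tfrac12\|x-x^\star\|^2-gt+\tfrac{\rho\sigma}2t^2\ge\tfrac12\|x-x^\star\|^2-\tfrac18.$$
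The left side vanishes at $x^\star$, so the minimizer of $f+\rho\varphi$ is within $\frac12$ of $x^\star$.

*Reduction for affine sets.* Take $\rho=\kappa/\sigma$ and run the method of multipliers from $s=0$:
$$x(s):=\arg\min\{f+\langle s,\cdot\rangle+\rho\varphi\},\qquad s^+:=s+\rho\nabla\varphi(x(s))=-\nabla f(x(s)).$$
Here $\nabla\varphi(x)=M(x-x^\star)$ for a symmetric matrix $M$ whose nonzero eigenvalues lie in $[\sigma,1]$. The iterates and $s^\star:=-\nabla f(x^\star)$ belong to the range of $M$. Equip that range with the inner product $\langle a,b\rangle_*:=\langle a,M^\dagger b\rangle$. Cocoercivity of $\nabla f$ gives
$$\langle s^+-s,s^+-s^\star\rangle_*=\rho\langle x(s)-x^\star,s^+-s^\star\rangle\le-\tfrac\rho\kappa\|s^+-s^\star\|^2\le-\|s^+-s^\star\|_*^2.$$
Thus $\|s^+-s^\star\|_*\le\frac12\|s-s^\star\|_*$. Also $\|s^\star\|_*\le g/\sqrt\sigma$ and $\|x(s)-x^\star\|\le\|s^+-s^\star\|_*$. So $O(\Lambda)$ steps suffice.

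The map $s\mapsto s^+$ is $(1+\rho)$-Lipschitz on all of $\mathbb R^d$. It is therefore enough to compute each step to accuracy $e^{-C\Lambda^2}$. Each step uses fresh random bits and is allowed failure probability $\delta/(C\Lambda)$.

*Balancing.* In either case, (P) reduces to $O(\Lambda)$ calls of Proposition 3.2 with $\rho\le4h^2/\sigma$ and $\Lambda_1=O(\Lambda^2)$. Put $A:=\Delta h/\sqrt\sigma$. If $p\ge A$, collect no sets, which costs $\Lambda^{O(1)}(\Delta\sqrt\kappa+A)$ rounds. Otherwise take $k=(A/p)^{2/3}$, so that $kp=A/\sqrt k=(pA^2)^{1/3}$. □

**Corollary 3.5 (Explicit constraints)** *Let the hypotheses of Theorem 3.4 hold. Suppose the constraints are linear with $w$-bit integer data, and $B=(d+1)w$. Let $\chi$ be the condition number of any gossip matrix on the graph. Up to a factor $\Lambda^{O(1)}$:*

(a) *one equation per agent requires at most $\sqrt{\kappa\chi}+(\kappa\chi/\sigma)^{1/3}$ rounds;*

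(b) *$t$ inequalities per agent require at most $\sqrt{\kappa\chi}+t/\sigma$ rounds.*

*Proof* Take $p=1$ and $p=t$, respectively. A Chebyshev polynomial of degree $O(\sqrt\chi\log n)$ in the gossip matrix comes within less than $1/n$ of the averaging matrix in norm. It then has no zero entry, so the diameter is $O(\sqrt\chi\log n)$. □

Part (b) involves no condition number of the faces and no nondegeneracy assumption.

## 4 Chains of rotations with short descriptions

Our hard instances will encode a long product of orthogonal maps, held alternately by two parties. Independent Haar-distributed matrices are a poor choice. A small part of such a matrix already predicts a small part of its output, and the resulting errors add up along the product. We instead use rotations indexed by short keys, for which revealing a small fraction of the key bits predicts almost nothing.

Let $q=mq_0$, and split $\mathbb R^q$ into $m$ blocks of dimension $q_0$. For $I\subseteq\{1,\dots,m\}$, let $P_I$ project onto the blocks in $I$. A *key* is a tuple $F=(F_1,\dots,F_m)$ of $b$-bit strings. Given an orthogonal matrix $H$ and rotations $O_{i,a}(z)\in SO(q_0)$, for $i\le u$, $a\le m$ and $z\in\{0,1\}^b$, put
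$$D_i(F):=\operatorname{diag}\big(O_{i,1}(F_1),\dots,O_{i,m}(F_m)\big),\qquad U(F):=HD_u(F)\cdots HD_1(F).\tag{4.1}$$
Block $a$ of each $D_i(F)$ depends on $F_a$ alone.

### 4.1 Two elementary lemmas

**Lemma 4.1** *If $q_0\ge100$, there is an orthogonal $H$ such that $\|P_IHP_I\|\le\frac12$ whenever $|I|\le m/200$.*

*Proof* The unit sphere in the range of $P_I$ has a $\frac14$-net of at most $9^{q/200}$ points. The norm is at most twice the maximum of $\langle y,Hx\rangle$ over pairs of net points. For Haar-distributed $H$, each such inner product exceeds $\frac14$ with probability at most $e^{-q/32}$. Finally, $2^m9^{q/100}e^{-q/32}<1$. □

Call keys $F^1,\dots,F^q$ a *sunflower* if there is a set $I$, its *core*, with $|I|\le m/200$, such that the keys all agree at every $a\in I$ and are pairwise different at every $a\notin I$.

**Lemma 4.2** *If $b\ge2\log_2(mq)$, every set $\mathcal S$ of more than $2^{(1-1/400)mb}$ keys contains a sunflower.*

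*Proof* Choose $I$ as large as possible such that some subset $\mathcal S'\subseteq\mathcal S$ is constant on $I$ and has at least $|\mathcal S|2^{-b|I|/2}$ elements. Since $|\mathcal S'|\le2^{b(m-|I|)}$, we have $|I|\le m/200$.

By maximality, any given value at a position outside $I$ occurs in less than a fraction $2^{-b/2}$ of $\mathcal S'$. As $qm2^{-b/2}\le1$, we can pick $q$ keys of $\mathcal S'$ greedily, each differing from all earlier ones at every position outside $I$. □

### 4.2 An orthogonal extractor

A *$k$-test* is a finitely valued random pair $(x,Q)$, where $\|x\|\le1$, $\mathbb E\,xx^\top\preceq\frac1k\mathrm{Id}$, and $Q$ is an orthogonal projector of rank $k$. The projector may depend on $x$. It represents a guess at a subspace containing $U(F)x$.

**Proposition 4.3** *Let $0<\eta<\frac12$ and $u=\lceil\log_2(8/\eta)\rceil$. Suppose that*
$$b\ge2\log_2(mq),\qquad q^2\ge C_1u^2m^3b/\eta^4,\tag{4.2}$$
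*where $C_1$ is a sufficiently large absolute constant. There are an integer $1\le k\le\eta^2q$ and matrices in (4.1) such that, for every $k$-test, at most $2^{(1-1/400)mb}$ keys satisfy*
$$\mathbb E\,\|QU(F)x\|^2>\eta^2.$$

*Proof* Take $k=\lfloor c\eta^2q/(um)\rfloor$, with $c$ small and then $C_1$ large. Then $k\ge1$ and $q_0\ge100$. Fix $H$ from Lemma 4.1, and draw all the rotations independently from Haar measure on $SO(q_0)$.

We use concentration on products of copies of $SO(q_0)$, with the $\ell_2$-sum of the Frobenius metrics. A function with Lipschitz constant $\ell$ exceeds its mean by $t$ with probability at most $\exp(-q_0t^2/(48\ell^2))$ [13, Thm. 5.17].

For a sunflower $F^1,\dots,F^q$ with core $I$, define
$$Z:=\sup_{k\text{-tests}}\Big(\frac1q\sum_{j=1}^q\mathbb E_{(x,Q)}\|QU(F^j)x\|^2\Big)^{1/2}.$$
By Lemma 4.2, it suffices to make $Z\le\eta$ for all sunflowers simultaneously. Fix one, and condition on the rotations at its core positions. The remaining rotations $O_{i,a}(F^j_a)$, $a\notin I$, are independent as $(i,a,j)$ varies.

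*Lipschitz constant.* For any matrix $E$, any orthogonal $O$ and any $k$-test, $\mathbb E\|EOx\|^2\le\|E\|_F^2/k$. Change the rotations, marking new values by primes, and telescope (4.1). This gives
$$\mathbb E\,\|(U(F^j)-U'(F^j))x\|^2\le\frac uk\sum_{i=1}^u\|D_i(F^j)-D_i'(F^j)\|_F^2.$$
Hence $Z$ is $\sqrt{u/(kq)}$-Lipschitz in the rotations outside the core.

*Mean.* A Haar rotation has mean zero, so the mean of each $D_i(F^j)$ is supported on the core blocks. All the $U(F^j)$ have the same mean $\bar U$, and Lemma 4.1 gives $\|\bar U\|\le2^{1-u}\le\eta/4$. Put $V_j:=U(F^j)-\bar U$ and
$$Y:=\sup_{\|z\|=\|x\|=\|y\|=1}\ \sum_{j=1}^qz_j\langle y,V_jx\rangle.$$
For fixed $z,x,y\in\mathbb R^q$, the sum has mean zero. It is $\sqrt u$-Lipschitz, by telescoping and Cauchy–Schwarz. The supremum is at most twice the maximum over three $\frac16$-nets, each of at most $13^q$ points. Concentration therefore gives $\mathbb E\,Y\le C\sqrt{uq/q_0}=C\sqrt{um}$.

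Expanding $Q$ in an orthonormal basis of its range shows that $\sum_j\|QV_jx\|^2\le kY^2$ whenever $\|x\|\le1$. By the choice of $k$,
$$\mathbb E\,Z\le\eta/4+C\sqrt{kum/q}\le\eta/2.$$

*Union bound.* A second application of concentration gives
$$\Pr(Z>\eta)\le\exp\Big(-\frac{\eta^2kq^2}{192\,um}\Big).$$
By (4.2), this is less than $2^{-mbq}$. There are at most $2^{mbq}$ sunflowers. □

### 4.3 The two-party bound

Fix $N\ge1$ and $\eta=1/(20N)$, and take the matrices of Proposition 4.3. Alice holds a key $F$. Bob holds a key $F'$ and a standard basis vector $v_0\in\mathbb R^q$. All three are uniform and independent. Define
$$v_j:=U(F)v_{j-1}\quad(j\text{ odd}),\qquad v_j:=U(F')v_{j-1}\quad(j\ge2\text{ even}).$$
In one *exchange*, each party sends the other a string of prescribed length.

**Theorem 4.4** *Assume (4.2). Consider a deterministic protocol with $t$ exchanges and $\beta$ bits in total, where*
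$$\beta+(Nq+2)u\le mb/400.\tag{4.3}$$
*Let $j$ be even with $t\le j\le N$. Let $z$ be a vector of norm at most $1$ determined by Alice's input and the transcript. Then $\mathbb E\langle z,v_j\rangle^2\le\frac1{16}$.*

*Proof* We reveal the chain one vector at a time. An exact vector could determine a whole key, so we round first.

Fix an $\eta$-net of the unit sphere with at most $(3/\eta)^q\le2^{qu}$ points. Put $\tilde v_0=v_0$. Obtain $\tilde v_j$ by applying the $j$-th map to $\tilde v_{j-1}$ and rounding to the net. Then $\|\tilde v_j-v_j\|\le j\eta$.

Let $\mathcal G_j$ consist of the first $j$ exchanges and $\tilde v_0,\dots,\tilde v_{j-1}$, with exchanges after the $t$-th taken to be empty. Each item is a function of one party's input and earlier items. So the two inputs are independent given $\mathcal G_j$. Define
$$a_j^2:=\mathbb E\max_{\operatorname{rank}Q=k}\mathbb E\big[\|Q\tilde v_j\|^2\mid\mathcal G_j\big],$$
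the maximum being over orthogonal projectors. We have $a_0^2=k/q\le\eta^2$. We claim that
$$a_{j+1}\le a_j+3\eta\qquad(j<N).\tag{4.4}$$

Suppose step $j+1$ is Alice's; the other case is the same with the roles exchanged. Let $\mathcal G'$ be $\mathcal G_j$ together with her next message. The vector $\tilde v_j$ is a function of $\mathcal G_j$ and Bob's input. Given $\mathcal G'$, it is therefore independent of $F$ and has the same law as given $\mathcal G_j$.

Let $P$ project onto the top $k$ eigenvectors of the conditional second moment of $\tilde v_j$, and put $x:=\tilde v_j-P\tilde v_j$. That second moment has trace $1$, so
$$\mathbb E\|P\tilde v_j\|^2=a_j^2,\qquad\mathbb E[xx^\top\mid\mathcal G']\preceq\tfrac1k\mathrm{Id}.$$

Passing from $\mathcal G'$ to $\mathcal G_{j+1}$ reveals only $\tilde v_j$ and Bob's message. This leaves the conditional law of $F$ unchanged. Hence the maximizing projector $Q$ in $a_{j+1}$ can be chosen as a function of $(\mathcal G',\tilde v_j)$. For each value of $\mathcal G'$, the pair $(x,Q)$ is thus a $k$-test independent of $F$.

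By Proposition 4.3, each of these tests has at most a fraction $2^{-mb/400}$ of exceptional keys. There are at most $2^{\beta+Nqu}$ values of $\mathcal G'$. By (4.3), the probability that $F$ is exceptional for any of them is at most $2^{-2u}\le\eta^2$. Consequently $\mathbb E\|QU(F)x\|^2\le2\eta^2$. Minkowski's inequality now gives
$$a_{j+1}\le\eta+\big(\mathbb E\|P\tilde v_j\|^2\big)^{1/2}+\big(\mathbb E\|QU(F)x\|^2\big)^{1/2}\le a_j+3\eta,$$
which is (4.4).

Finally, let $j\ge t$ be even. Given $\mathcal G_j$, the vector $z$ depends only on Alice's input and $\tilde v_j$ only on Bob's. Hence $\mathbb E\langle z,\tilde v_j\rangle^2\le a_j^2$, and
$$\big(\mathbb E\langle z,v_j\rangle^2\big)^{1/2}\le a_j+j\eta\le(4j+1)\eta\le\tfrac14.\qquad\square$$

## 5 The bound is attained

Put $\ell:=\Delta-2$. Take a path $c_0,\dots,c_\ell$, and attach the remaining vertices as leaves to $c_0$ and $c_\ell$, as evenly as possible. We call this tree the *double broom*. Its diameter is $\Delta$.

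**Theorem 5.1 (Lower bound)** *There are absolute constants $c,C_0>0$ with the following property. Put $\Pi:=\Delta\kappa g/\sigma$, and suppose that*
$$\Delta\ge3,\quad\sigma\le\tfrac1{64},\quad g\ge10,\quad R\ge8\varepsilon,\quad n\ge2\Delta+\tfrac1\sigma,\quad d\le B\le d^2/\Pi^{C_0}.$$
*For every $\kappa\ge1$ and $p\in[1,\infty]$ there is a family $\mathfrak F$ of polyhedra, with $|\mathfrak F|\le2^{pB}$, such that the following holds on the double broom. Any randomized protocol that succeeds with probability at least $\frac23$ on all instances satisfying Assumptions 2.1–2.3 needs at least*
$$\frac c{\log\Pi}\big(\Delta\sqrt\kappa+\mathcal T(h)\big)$$
*rounds, with $h=g$. The same holds for a family of affine sets, with $h=\min\{g,\sqrt\kappa\}$.*

One may take $B=d$, $R=8\varepsilon$, and $n$ and $d$ polynomial in $\Pi$. Theorems 3.4 and 5.1 then differ by a factor $(\log\Pi)^{O(1)}$.

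*Proof* *The chain.* Let $1\le m\le1/(64\sigma)$ be an integer, and let $N$ be a multiple of $4$ with $4\le N\le\Pi$. Both are chosen at the end. Take $\eta$ and $u$ as in Section 4.3, and put
$$J:=Nu,\qquad b:=\lceil800N\Delta B/m\rceil.$$
Let $q$ be the largest multiple of $m$ with $2(J+1)q+1\le d$.

Since $d\ge d^2/B\ge\Pi^{C_0}$, a large $C_0$ ensures $q\ge d/(4J)$ and $b\ge4\log_2d$. Moreover $u^2m^3b/\eta^4\le\Pi^{O(1)}B$. So (4.2) holds, and we may fix the matrices of Proposition 4.3.

Use variables $x=(x_0,\dots,x_J)$ with $x_l\in\mathbb R^q$. For $l=(j-1)u+i$ with $1\le i\le u$, let $W_l=D_i(F)$ if $j$ is odd and $W_l=D_i(F')$ if $j$ is even. With $\alpha:=8/\sqrt{J+1}$, consider the system
$$x_0=\alpha v_0,\qquad H^\top x_l-W_lx_{l-1}=0\quad(1\le l\le J),\tag{5.1}$$
which we abbreviate as $Kx=e$. The matrix $K$ is block bidiagonal with orthogonal blocks, so $\|K\|\le2$ and $\|K^{-1}\|\le J+1$. The solution $\bar x$ satisfies $\|\bar x\|=8$ and $\bar x_{ju}=\alpha v_j$.

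Divide the rows into $2m$ *types*. Alice's type $a$ consists of block $a$ of every equation with $j$ odd. Bob's type $a$ consists of block $a$ of all the other equations, including the first. These rows depend only on $F_a$ and on $(F'_a,v_0)$, respectively.

Assign each type to $\lfloor(n-\ell-1)/(2m)\rfloor\ge n/(4m)$ leaves, one type per leaf. Alice's types go to leaves of $c_0$ and Bob's to leaves of $c_\ell$. All other agents receive data independent of the inputs. Unused coordinates of $\mathbb R^d$ are unconstrained and have objective $\frac12\|\cdot\|^2$.

**Claim.** *Suppose each agent's data depend on the inputs only through its own rows, and the $x$-part of the solution is always within $1$ of $\bar x$. Then success with probability $\frac23$ requires more than $\ell N/2$ rounds.*

To prove the claim, take a protocol with $\ell N/2$ rounds and fix its random bits. Suppose Alice knows the messages from $c_\ell$ to $c_{\ell-1}$ up to round $\tau$. By simulating her leaves and $c_0,\dots,c_{\ell-1}$, she can compute the messages from $c_0$ to $c_1$ up to round $\tau+\ell$. The symmetric statement holds for Bob.

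Hence $t=N/2$ exchanges, with $\beta\le N\Delta B$ bits in total, let Alice compute the $x$-part $\hat x$ of the output of $c_0$. Condition (4.3) holds because $(Nq+2)u\le d\le B$.

Consider the $J/4$ indices $l=ju+i$ with $j$ even, $N/2\le j\le N-2$ and $0\le i<u$. For each of them, $\bar x_l=\alpha O_lv_j$ with an orthogonal matrix $O_l$ known to Alice. Put $z_l:=O_l^\top\hat x_l/\|\hat x_l\|$, or $z_l:=0$ if $\hat x_l=0$. Then
$$\|\hat x_l-\bar x_l\|^2\ge\alpha^2\big(1-\langle z_l,v_j\rangle^2\big).$$
By Theorem 4.4 and Markov's inequality, the average of $\langle z_l,v_j\rangle^2$ over these indices is at most $\frac12$ with probability at least $\frac78$. On that event $\|\hat x-\bar x\|^2\ge\alpha^2J/8>4$, and the protocol fails. Averaging over its random bits proves the claim.

*Affine instances.* Add a variable $r$ of the same dimension as $x$, and put $\theta:=8\sqrt{\sigma m}\le1$. An agent with a type imposes its own rows of
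$$\mathrm{res}:=Kx-\theta r-e=0.\tag{5.2}$$
The other agents have no constraint. The matrix of (5.2) has squared norm at most $5$, so
$$\frac1n\sum_i\operatorname{dist}^2(\cdot,X_i)\ge\frac{\|\mathrm{res}\|^2}{20m}.\tag{5.3}$$
Adding $\mathrm{res}/\theta$ to $r$ restores feasibility. The constraint gap is therefore at least $\theta^2/(20m)\ge\sigma$. Every feasible point satisfies
$$\|x-\bar x\|\le\theta(J+1)\|r\|.\tag{5.4}$$
We shall choose $m$ and $N$ so that
$$\theta(J+1)\le h/64.\tag{5.5}$$

Give every agent the objective $\frac12(\|x\|^2+\kappa'\|r\|^2)$, where $\kappa':=\min\{\kappa,g^2/64\}\ge1$. Comparison with $(\bar x,0)$ shows that the solution satisfies $\|x\|^2+\kappa'\|r\|^2\le64$. Its norm is at most $8$, and its gradient has norm at most $8\sqrt{\kappa'}\le g$. Since $\sqrt{\kappa'}\ge h/8$, (5.4) and (5.5) give $\|x-\bar x\|\le1$. The claim applies.

*Polyhedral instances.* Now $h=g$. Fix a polyhedral norm with $\frac12\|r\|\le\|r\|_\diamond\le\|r\|$. Add a scalar variable $s$, and intersect every agent's set with the public cone $\mathcal K:=\{\|r\|_\diamond\le s\}$.

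To restore feasibility, correct $r$ as before and then increase $s$ by at most $\sqrt2\operatorname{dist}(\cdot,\mathcal K)+\|\mathrm{res}\|/\theta$. Using (5.3) and $X_i\subseteq\mathcal K$, we obtain
$$\operatorname{dist}^2(\cdot,X)\le\frac{3\|\mathrm{res}\|^2}{\theta^2}+4\operatorname{dist}^2(\cdot,\mathcal K)\le\frac{64m}{\theta^2}\cdot\frac1n\sum_i\operatorname{dist}^2(\cdot,X_i).$$
This is (1.1).

Give every agent the objective $\frac12(\|x\|^2+\|r\|^2+(s+g/2)^2)$. By (5.4) and (5.5), every feasible point satisfies
$$\langle\bar x,x-\bar x\rangle+\tfrac g2s\ge\big(-8\theta(J+1)+\tfrac g4\big)\|r\|\ge0.$$
So the solution is exactly $(\bar x,0,0)$. Its gradient has norm $\sqrt{64+g^2/4}\le g$. The claim applies again.

*Choice of parameters.* In either construction, let $\mathfrak F$ consist of the sets that occur, together with $\mathbb R^d$. Then $|\mathfrak F|\le2mq2^b+2\le2^{2b}$. Since $b\le801N\Delta B/m$, Assumption 2.2 holds provided that
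$$1602\,N\Delta\le mp.\tag{5.6}$$

Write $\mathcal T=\mathcal T(h)$, and take $m:=\max\{1,\lfloor\mathcal T/(64p)\rfloor\}$. From (1.2),
$$m\le\frac1{64\sigma},\qquad mp\ge\frac{\mathcal T}{128},\qquad\frac{\Delta h}{\sqrt{\sigma m}}\ge\mathcal T.$$
When $m>1$, the last inequality follows from $m\le\mathcal T/p$ and $\mathcal T^3\le p\Delta^2h^2/\sigma$.

Let $N$ be the largest multiple of $4$ not exceeding $c\mathcal T/(\Delta\log\Pi)$. If $N\ge4$, then $u=O(\log\Pi)$, so (5.5) and (5.6) both hold for small $c$. The claim gives $\Omega(\mathcal T/\log\Pi)$ rounds.

If $N=0$, it is enough to prove a bound of $\Delta$ rounds, and we take $\mathfrak F=\{\mathbb R^d\}$. Give one leaf the objective $\frac12\|x\mp2ne_1\|^2$, and all other agents $\frac12\|x\|^2$. The solution is $\pm2e_1$. A leaf at the opposite end has no information about the sign before round $\Delta$.

*The term $\Delta\sqrt\kappa$.* Use a separate chain with $m=1$, and take every $X_i=\mathbb R^d$. Let the objective of an agent be $\frac12\|x\|^2$ plus $\frac{\kappa-1}8$ times the squared residual of its own rows of (5.1). These functions are $1$-strongly convex and $\kappa$-smooth. Their average is
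$$f(x)=\tfrac12\|x\|^2+\tfrac\gamma2\|Kx-e\|^2,\qquad\gamma\ge\tfrac{\kappa-1}{16}.$$
Comparison with $\bar x$ gives $\|x^\star\|\le8$ and, for $\kappa>1$, $\|x^\star-\bar x\|\le32(J+1)/\sqrt{\kappa-1}$.

The keys now occur only in the objectives, so (5.6) is not needed. Let $N$ be the largest multiple of $4$ not exceeding $c\sqrt\kappa/\log\Pi$. The claim, or the bound $\Delta$ if $N=0$, gives $\Omega(\Delta\sqrt\kappa/\log\Pi)$ rounds. The larger of the two lower bounds is at least half their sum. □

**Corollary 5.2 (The product of the two gaps)** *Let the network be a path on $n=3\ell+1\ge4$ vertices, with its Laplacian as gossip matrix. Keep the hypotheses of Theorem 5.1 on $\sigma,g,R,d,B$, with $\Delta=n-1$, and suppose $g\ge\sqrt\kappa$. For unrestricted affine sets, every randomized protocol with success probability $\frac23$ needs $\Omega(\sqrt{\kappa\chi/\sigma}/\log\Pi)$ rounds.*

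*Proof* For $p=\infty$, the affine construction has $m=1$. Give Alice's rows to the first $\ell$ vertices and Bob's to the last $\ell$. Each group holds at least a quarter of the agents. The middle vertices form the path $c_0,\dots,c_\ell$, so the proof of the claim is unchanged. Finally, $\chi=\Theta(n^2)$. □

## 6 Concluding remarks

The three regimes come from one trade-off. Collecting about $k$ random sets costs $kp$ rounds and, up to logarithms, has the effect of replacing $\sigma$ by $k\sigma$. Near $k=1/\sigma$, the sample determines the solution and the other constraints can be ignored. Theorem 5.1 shows that, in the worst case, no other encoding of the private data improves on this by more than polylogarithmic factors.

The lower bound is a worst-case statement about both graphs and families of sets. A network without a narrow cut may allow faster protocols, so we claim tightness of the cube root in terms of $\Delta$, and not in terms of $\chi$. Our hard sets also have high codimension, although their descriptions are short. In particular, we have not shown that Corollary 3.5 is optimal.

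**Open Problem 6.1** Suppose each agent holds one explicit linear equation and a message carries one vector. Are $(\kappa\Delta^2/\sigma)^{1/3}$ rounds necessary, up to logarithms, on some graph of diameter $\Delta$?

## References

1. Arjevani, Y., Shamir, O.: Communication complexity of distributed convex learning and optimization. NeurIPS (2015)
2. Calafiore, G., Campi, M.C.: Uncertain convex programs: randomized solutions and confidence levels. Math. Program. **102** (2005)
3. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42** (1995)
4. Das Sarma, A., et al.: Distributed verification and hardness of distributed approximation. SIAM J. Comput. **41** (2012)
5. Dziembowski, S., Pietrzak, K.: Intrusion-resilient secret sharing. FOCS (2007)
6. Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D.: Rectangles are nonnegative juntas. SIAM J. Comput. **45** (2016)
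7. Hayden, P., Leung, D., Shor, P.W., Winter, A.: Randomizing quantum states: constructions and applications. Commun. Math. Phys. **250** (2004)
8. Jha, S.: Two spectral gaps: decentralized optimization over intersections of local convex sets. Preprint (2026)
9. Jin, Y., Karmarkar, I., Sidford, A., Wang, J.: Reusing samples in variance reduction. Preprint (2025)
10. Johnson, R., Zhang, T.: Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS (2013)
11. Kundu, A., Bach, F., Bhattacharyya, C.: Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach. AISTATS (2018)
12. Lee, J.D., Lin, Q., Ma, T., Yang, T.: Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595 (2015)
13. Meckes, E.S.: The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press (2019)
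14. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22** (1993)
15. Notarstefano, G., Bullo, F.: Distributed abstract optimization via constraints consensus: theory and applications. IEEE Trans. Autom. Control **56** (2011)
16. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
17. Saks, M., Zhou, S.: $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. J. Comput. Syst. Sci. **58** (1999)
18. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML (2017)
19. Schmidt, M., Le Roux, N., Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS (2011). arXiv:1109.2415
20. Spielman, D.A., Woo, J.: A note on preconditioning by low-stretch spanning trees. Preprint (2009)
21. Vadhan, S.P.: Constructing locally computable extractors and cryptosystems in the bounded-storage model. J. Cryptology **17** (2004)
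22. Vempala, S.S., Wang, R., Woodruff, D.P.: The communication complexity of optimization. SODA (2020)
23. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016)
24. Yarmoshik, D., Nguyen, N.T., Rogozin, A., Gasnikov, A.: Complexity of decentralized optimization with mixed affine constraints. arXiv:2602.04479 (2026)
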